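\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\fiso}{f_{\mathrm{isom}}}
\newcommand{\Prob}[1]{\mathrm{P}\left(#1\right)}
\newcommand{\Hs}{\mathrm{H}_s}

\title{Why do graph neural networks need large capacity\\
to tell graphs apart? A counting proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A message-passing neural network (MPNN) can identify a graph only if its nodes
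exchange enough information. Loukas proved that computing the isomorphism class
takes communication capacity $\Omega(n^2)$ for connected graphs on $n$ nodes
and $\Omega(n)$ for trees, in the worst case as well as on average. This note
obtains all of these bounds from one union bound. If few symbols enter one half
of a graph, that half can list its candidates for the other half in advance,
and an independent random graph is unlikely to be on a short list. The only
outside facts needed are Cayley's formula and a standard bound on the
factorial. The proof covers global state, adaptive architectures and both
readouts of the original theorem. It also applies to networks that are correct
on only a constant fraction of their inputs.
\end{abstract}

\section{Introduction}

Much of the theory of graph neural networks asks which graphs a given
architecture can tell apart. For message-passing networks~\cite{gilmer}, the
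answer depends on whether nodes have identities. \emph{Anonymous} networks are
limited by the Weisfeiler-Lehman test, whatever their size~\cite{xu,morris}.
\emph{Non-anonymous} networks are universal when large
enough~\cite{depthwidth}, so the relevant question is how large they must be.

Loukas~\cite{loukas} answered it in terms of \emph{communication capacity},
the number of symbols that can cross a partition of the nodes. To output the
isomorphism class, a network needs quadratic capacity for connected graphs and
linear capacity for trees. The proof goes through two-party communication
complexity. It uses monochromatic rectangles for the worst case and source
coding on protocol trees for the average case. It draws on the asymptotic
enumeration of connected graphs, the connectivity threshold of random graphs,
and Otter's enumeration of trees. A further reduction passes from protocols in
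which both parties learn the answer to those in which only one does.

Related bounds are known for other tasks. G\"o\"os and Suomela~\cite{goos} glue
two graphs together and count to show that locally certifying symmetry takes
$\Omega(n^2)$ bits, and $\Omega(n)$ bits for fixpoint-free symmetry of trees.
Reductions from the equality problem give lower bounds for deterministic
distributed isomorphism testing~\cite{levi} and for simulating a
Weisfeiler-Lehman step~\cite{cui}. These results concern worst-case inputs. I
know of no proof of the full theorem other than the original.

\subsection{A counting argument and what it gives}

Join two independent random graphs by an edge. A node that outputs the class of
the whole graph has almost named the opposite half: it remains to delete the
right edge and discard its own half. If at most $k$ symbols from an alphabet of
size $s$ enter its side, the opposite half is therefore one of at most $n^5s^k$
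candidates, all of which can be listed beforehand. But any one class has
probability $s^{-\Omega(n^2)}$ for graphs and $s^{-\Omega(n)}$ for trees, so
$k$ must be large.

This argument replaces all the tools mentioned above. One correct node
suffices, so the two readouts are treated together. The conclusion is a tail
bound, so the worst-case and expected bounds follow at once.

The model and the two-half construction are those of~\cite{loukas}. So are the
division by a factorial to pass from labeled graphs to classes, and the remark
that knowing the whole class reveals the other half (proof of Lemma~D.1 there).
Bounding a probability by counting short descriptions is the folklore
\emph{encoding argument}~\cite{morin}, also familiar as the chain rule for
min-entropy~\cite{dodis}. The contribution here is to show that this argument,
applied directly to the forward pass, proves the entire theorem.

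\section{Communication in message-passing networks}

This section recalls the setting of~\cite{loukas}. The input is a graph
$G=(\cV,\cE)$ on $n$ nodes, possibly with features. Its isomorphism class,
which ignores labels and features, is denoted by $\fiso(G)$.

\subsection{Message-passing neural networks}

In an MPNN $g$, node $i$ starts from its features $x_i^{(0)}=a_i$ and computes
\[
x_i^{(\ell)}=\textsc{Update}_\ell\Big(x_i^{(\ell-1)},
\big\{\textsc{Message}_\ell(x_j^{(\ell-1)},a_j,a_{ij}) : ij\in\cE\big\}\Big),
\qquad \ell=1,\dots,d.
\]
The two functions are arbitrary. States and messages are strings of lengths
$w_\ell$ and $m_\ell$ over a fixed alphabet $\cS$ of $s\ge2$ symbols.

\medskip\noindent\textbf{Global state.}
There may be an auxiliary node, adjacent to all others, that starts in a fixed
state and stores $\gamma_\ell$ symbols in layer $\ell$.

\medskip\noindent\textbf{Adaptive MPNN.}
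The depth and all sizes may vary with the input. As in the two-party simulation
of~\cite{loukas}, these decisions are part of the computation: each side of a
partition learns them from its own input and the symbols it receives.
Appendix~\ref{app:list} notes how this can be relaxed.

\medskip\noindent\textbf{Readout.}
A function $r$ maps final states to classes of $n$-node graphs, and node $i$ is
\emph{correct} if $r(x_i^{(d)})=\fiso(G)$. For a constant $\mu\ge1$, computing
$\fiso(G)$ by \emph{majority-voting} requires $\mu$ correct nodes, and by
\emph{consensus} $n-\mu$ correct nodes. When $n>\mu$, either implies that some
node is correct.

\subsection{Communication capacity}

All hard inputs consist of two \emph{halves} $G_a$ and $G_b$, on fixed disjoint
node sets $\cV_a$ and $\cV_b$, and one featureless edge $z$ between them, the
\emph{bridge}. Features, such as identifiers or independent random colors, are
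regarded as part of their half. The bridge may be placed by any rule, even one
that depends on both halves.

\begin{definition}[Communication capacity~\cite{loukas}]
The capacity $c_g(G)$ is the largest number of symbols that $g$ can pass
between $\cV_a$ and $\cV_b$ during its forward pass on $G$. Its maximum over
the inputs considered is $c_g$, and its expectation over $G\sim\bbD$ is
$c_g(\bbD)$.
\end{definition}

Let $t_a$ be the string of symbols passed into $\cV_a$, over the bridge or
through the global state, in order of arrival. Define $t_b$ likewise. The proof
uses only the following property and its counterpart for $\cV_b$:
\begin{equation}\label{eq:local}
|t_a|\le c_g(G),\quad\text{and $(G_a,z,t_a)$ determines the final states in }\cV_a.
\end{equation}
The inequality holds by definition. The second claim is an induction on layers:
given the current states in $\cV_a$, compute the messages sent inside $G_a$,
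obtain the outside ones from $t_a$, and apply the update.

This agrees with the accounting in~\cite{loukas}. The global state is recorded
once per layer, since it determines what the auxiliary node sends. When
$w_\ell<m_\ell$, the new state of the receiving endpoint can be recorded in
place of the bridge message, so the bridge costs $\min\{m_\ell,w_\ell\}$
symbols per direction.

\section{Hardness of computing the isomorphism class}

Two distributions on graphs with $n=2v$ nodes are considered, each with
independent halves. In $\bbB_{v,p}$ the halves are drawn from $\bbG_{v,p}$,
where every edge is present independently with probability $p$. In $\bbT_v$
they are uniformly random trees on $v$ nodes. Uniformity may refer to labeled
trees or to their isomorphism classes, and both readings are covered.

\begin{theorem}[cf.\ Theorem 3.1 of~\cite{loukas}]\label{thm:main}
Let $g$ be an MPNN with a majority-voting or consensus readout, and fix
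$\delta,\varepsilon>0$.
\begin{enumerate}
\item If $g$ computes $\fiso$ on all connected graphs with $n$ nodes, then
$c_g=\Omega(n^2)$. If it does so on all trees with $n$ nodes, then
$c_g=\Omega(n)$.
\item Suppose that $g$ computes $\fiso(G)$ with probability at least $\delta$
for $G\sim\bbD$. If $\bbD=\bbB_{n/2,p}$ with
$\varepsilon\le p\le1-\varepsilon$, then $c_g(\bbD)=\Omega(n^2)$. If
$\bbD=\bbT_{n/2}$, then $c_g(\bbD)=\Omega(n)$.
\end{enumerate}
\end{theorem}

The original statement is the case $\delta=1$. The hypothesis on $p$ is the
condition $\Hs(p)=\Omega(1)$ from which~\cite{loukas} derives the quadratic
rate, where $\Hs(p)=-p\log_sp-(1-p)\log_s(1-p)$. The range printed there also
admits $p$ down to $\log v/v$, where the quadratic rate is false.
Proposition~\ref{prop:sparse} shows this and gives a bound that is valid on
that whole range.

The proof has two steps. Section~\ref{sec:count} shows that improbable halves
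are costly to identify and that the halves in question are improbable.
Section~\ref{sec:consequences} combines these facts.

\subsection{Counting analysis}\label{sec:count}

Call an outcome of a random half \emph{$h$-rare} if its isomorphism class has
probability at most $s^{-h}$ under the distribution of that half.

\begin{lemma}\label{lem:list}
If $G_a$ and $G_b$ are independent, then for all real $h$ and $k$,
\[
\Prob{\text{some node of $\cV_a$ is correct},\ |t_a|\le k,\
G_b\text{ is $h$-rare}}\le n^5s^{k-h}.
\]
The same holds with $a$ and $b$ exchanged.
\end{lemma}

\subsubsection{Connected and random graphs}

For the worst case it is convenient to have halves that are always connected.
A \emph{random cone} on $v$ nodes has one fixed node adjacent to all others,
and each remaining edge is present independently with probability $1/2$.

\begin{lemma}\label{lem:graphs}
For a random cone on $v$ nodes, and for $\bbG_{v,p}$ with
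$\varepsilon\le p\le1-\varepsilon$, there is an $h=\Omega(v^2)$ such that every
outcome is $h$-rare.
\end{lemma}

\subsubsection{Trees}

There are far fewer trees, but each class is still exponentially unlikely.

\begin{lemma}\label{lem:trees}
For a uniformly random labeled or unlabeled tree on $v$ nodes, every outcome is
$h$-rare with $h=(v-1)\log_se-3\log_sv=\Omega(v)$.
\end{lemma}

\subsection{Consequences for network capacity}\label{sec:consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
When $g$ computes $\fiso(G)$, one of the two sides contains a correct node.
Adding the two bounds of Lemma~\ref{lem:list} and using~\eqref{eq:local} gives
\begin{equation}\label{eq:tail}
\Prob{g\text{ computes }\fiso(G),\ c_g(G)\le k,\
\text{both halves are $h$-rare}}\le2n^5s^{k-h}.
\end{equation}
Take $h$ from Lemma~\ref{lem:graphs} or~\ref{lem:trees}, so that both halves
are always $h$-rare. Set $k=h-6\log_sn$, which is positive for large $n$. The
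right-hand side is then $2/n$. Hence $c_g(G)>k$ with probability at least
$\delta-2/n$, and
\[
c_g\ \ge\ c_g(\bbD)\ \ge\ (\delta-2/n)(h-6\log_sn)=\Omega(h).
\]
This proves part~2. For part~1, apply the same inequality with $\delta=1$ to
two random cones, or two random trees, on $\lfloor n/2\rfloor$ and
$\lceil n/2\rceil$ nodes, using the smaller of their two values of $h$. The
bridged graph is always connected in the first case and always a tree in the
second.
\end{proof}

The following complements are not needed for the theorem.

\medskip\noindent\textbf{Accuracy at low capacity.}
By~\eqref{eq:tail}, a network with $c_g\le h/2$ succeeds with probability at
most $2n^5s^{-h/2}$. For the distributions of Theorem~\ref{thm:main}, this is
$s^{-\Omega(n^2)}$ on graphs and $s^{-\Omega(n)}$ on trees.

\medskip\noindent\textbf{Sparse graphs.}
Inequality~\eqref{eq:tail} also gives the dependence on $p$.

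\begin{proposition}\label{prop:sparse}
Fix $\delta,\varepsilon>0$ and let $\log v/v<p\le1-\varepsilon$. If $g$
computes $\fiso$ with probability at least $\delta$ on $\bbB_{v,p}$, with either
readout, then
\[
c_g(\bbB_{v,p})\ge(\delta-o(1))\binom v2\Hs(p).
\]
On the other hand, there is an adaptive MPNN whose nodes are always all correct
and for which $c_g(\bbB_{v,p})=O(pn^2\log n)$. At $p=2\log v/v$ this is
$O(n\log^2n)$.
\end{proposition}

\section{Conclusion}

The capacity bounds of~\cite{loukas} follow from comparing two numbers: how
many strings can enter one half of a graph, and how likely any single
isomorphism class is for the other half. The comparison is the same for graphs
and trees, for both readouts, and for worst-case and expected capacity.

\section*{Broader Impact}

This work is theoretical. A shorter proof makes the scope of the result easier
to judge. In particular, the bounds concern readouts in which an individual
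node must know the answer. They say nothing about a readout that performs
unrestricted computation on all final states together.

\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:list}}\label{app:list}

Fix a representative graph for each class, and condition on $G_a$. Build a list
of classes by making the following choices in every possible way:
\begin{enumerate}
\item a bridge $z'$ (at most $n^2$ choices);
\item a string $t$ of length at most $k$ (at most $2s^k$ choices, as $s\ge2$);
\item a node $i\in\cV_a$ (at most $n$ choices);
\item an edge of the graph $R$ that represents the output of node $i$ on
$(G_a,z',t)$, which is determined by~\eqref{eq:local} (at most $n^2/2$ choices).
\end{enumerate}
Delete the chosen edge from $R$. Then, for each connected component of $G_a$,
delete one component isomorphic to it. Put the class of the remaining graph on
the list. Choices for which some step is undefined are skipped. It does not
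matter which isomorphic copies are deleted, because the class of a graph is
determined by the multiset of the classes of its components. The list depends
only on $G_a$ and has at most $n^5s^k$ entries.

Suppose that some node of $\cV_a$ is correct and $|t_a|\le k$. Choose that
node, $z'=z$ and $t=t_a$. Then $R\cong G$, and deleting the edge of $R$ that
corresponds to $z$ leaves a disjoint union of copies of $G_a$ and $G_b$. So the
class of $G_b$ is on the list.

By independence, the conditioning has not changed the distribution of $G_b$.
The probability that $G_b$ is $h$-rare and has its class on the list is
therefore at most $n^5s^k\cdot s^{-h}$. Averaging over $G_a$ gives the claim,
and the other side is symmetric. \qed

\medskip\noindent\emph{Remark.}
The count tolerates decisions made outside the network. The depth may be any
function of $G$, provided each layer contributes a symbol to $t_a$ and $t_b$,
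since the simulation can stop when the string ends. A controller that sees $G$
and picks one of $K$ architectures multiplies the list size by $K$, so
Theorem~\ref{thm:main} still holds for $K=2^{o(n)}$. Some limit is unavoidable:
an unrestricted controller could encode the answer in the width.

\subsection{Proof of Lemma~\ref{lem:graphs}}

A class contains at most $v!$ labeled graphs on a given set of $v$ nodes. Its
probability is thus at most $v!\,2^{-\binom{v-1}2}$ for a random cone, and at
most $v!\,(1-\varepsilon)^{\binom v2}$ under $\bbG_{v,p}$. Since $v!\le v^v$,
both quantities are $s^{-\Omega(v^2)}$. \qed

\subsection{Proof of Lemma~\ref{lem:trees}}

By Cayley's formula~\cite{cayley} there are $v^{v-2}$ labeled trees on $v$
nodes. Each class contains at most $v!$ of them, so there are at least
$v^{v-2}/v!$ classes. Under either uniform distribution, a class therefore has
probability at most $v!/v^{v-2}$. The standard bound $v!\le v^{v+1}e^{1-v}$
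shows that this is at most $v^3e^{1-v}=s^{-h}$. \qed

\subsection{Proof of Proposition~\ref{prop:sparse}}

\emph{Lower bound.} This is the usual typical-set estimate~\cite{shannon}. Put
$N=\binom v2$, and let $s^{-L}$ be the probability under $\bbG_{v,p}$ of the
labeled graph that was drawn. Then $L$ is a sum of $N$ independent terms, each
equal to $-\log_sp$ with probability $p$ and to $-\log_s(1-p)$ otherwise. Each
term has mean $\Hs(p)$. Its variance is $O(1)$ uniformly in $p$, because
$x\log^2x$ is bounded on $(0,1]$. By Chebyshev's inequality,
$L\ge N\Hs(p)-v\log v$ with probability $1-O(1/\log^2v)$.

Isomorphic graphs are equally likely, so the class drawn has probability at
most $v!\,s^{-L}$. With probability $1-o(1)$, both halves are thus $h$-rare for
\[
h=N\Hs(p)-v\log v-\log_sv!.
\]
If $p\le1/2$, monotonicity gives
$\Hs(p)\ge\Hs(\log v/v)=\Omega(\log^2v/v)$. Otherwise
$\Hs(p)\ge\Hs(\varepsilon)$. In both cases $N\Hs(p)=\Omega(v\log^2v)$, so
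\[
k=h-6\log_sn=(1-o(1))N\Hs(p).
\]
By~\eqref{eq:tail}, $c_g(G)>k$ with probability at least $\delta-o(1)$, which
gives the bound on the expectation.

\medskip\noindent\emph{Upper bound.} Use unique identifiers, a global state,
and enough width to store an edge set. In the first layer the nodes exchange
identifiers and learn their incident edges. Then repeat the following two-layer
phase. Each node reports its lexicographically smallest incident edge that has
not yet been announced, if it has one, and the auxiliary node keeps the smallest
report. The auxiliary node then announces this edge to all nodes, which record
it, or announces termination if there was no report.

After $|\cE|+1$ phases every node knows $\cE$ and outputs its class. Messages
and the global state have $O(\log n)$ symbols, and all traffic between the
halves passes over the bridge or through the global state. Hence
$c_g(G)=O((|\cE|+1)\log n)$. The expected number of edges is $2Np+1=O(pn^2)$,
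which proves the claim. \qed

\end{document}
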